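# Necessary and Sufficient Restrictions for Identification and Inference in Bunching Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunching at a kink does not identify a structural parameter until the counterfactual density is restricted. This paper determines which restrictions work. We consider every restriction that is preserved by pooling populations, narrowing the data range, and passing to limits. No smoothness is presupposed. The parameter is identified if and only if every admissible density is quasi-analytic. It can be estimated at a polynomial rate if and only if every admissible density is analytic, at nearly the root-$n$ rate if and only if every admissible density is entire, and at the root-$n$ rate if and only if every admissible density is a polynomial. The same classification holds for the length of honest confidence sets, and one finite-sample valid procedure attains all four levels. Analyticity, so far a sufficient condition for identification, is therefore necessary for polynomial precision. As an application, alternating sign restrictions on derivatives identify the parameter exactly when infinitely many are imposed.

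## 1 Introduction

The bunching method infers behavioral responses from the mass of individuals who locate at a kink in an incentive schedule (Saez, 2010; Chetty et al., 2011). This mass is the integral of a counterfactual density over an interval whose length depends on the structural parameter. The density is not observed on that interval. Blomquist et al. (2021) showed that if it is unrestricted, a kink does not identify the taxable income elasticity.

Several restrictions have been proposed. Saez (2010) and Chetty et al. (2011) treat the density as a polynomial. Bertanha et al. (2023) use normal mixtures. Pollinger (2023) and Song (2024) assume that it is analytic. Monotonicity, Lipschitz bounds and Hölder bounds give only partial identification (Blomquist et al., 2021; Bertanha et al., 2023; Huang, 2026).

These results examine one restriction at a time. They leave open whether a different assumption, unrelated to functional form, could give precise estimates. Song (2024) describes a trade-off between flexible fit and unique extrapolation, and offers analyticity as one compromise.

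This paper resolves that trade-off for all *regular* restrictions. A restriction is regular if it is preserved when populations are pooled, when the data range is narrowed, and when limits are taken. Each restriction above has a regular version. Our main results are the following equivalences.

| What can be achieved | if and only if every admissible density is |
|---|---|
| Point identification; uniform consistency | quasi-analytic |
| Rate $n^{-\gamma}$ for some $\gamma>0$ | analytic |
| Rate $n^{-\gamma}$ for every $\gamma<1/2$ | entire |
| Rate $n^{-1/2}$ | a polynomial |

The contribution is the necessity of these conditions. If a regular restriction admits even one non-analytic density, no estimator converges uniformly at any polynomial rate. If it admits one density that is not quasi-analytic, identification fails at a dense set of densities. These conclusions hold even when the entire distribution is sampled, the structural model is correct, and there are no optimization frictions.

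The idea is as follows. Narrowing the range moves the irregularity of one density to every location and every coarser scale. We show that signed averages of these copies reproduce smooth perturbations, at a cost governed by how poorly polynomials fit the original distribution. Pooling then places the perturbations inside the model, where they offset a change in the parameter.

The sufficiency statements adapt classical results on quasi-analytic functions (Bernstein, 1926; Beurling, 1989; Borichev et al., 2004) and on stable analytic continuation (see Trefethen, 2020). Our reproducing identity is a local, one-sided relative of the formula of Calderón (1964). The root-$n$ case uses a density argument of Leshno et al. (1993).

Section 2 sets out the framework. Section 3 treats identification, and Section 4 treats estimation and inference. Section 5 applies the results to shape restrictions. Section 6 concludes. Proofs are in the Appendix.

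### 1.1 Notation

Let $I=[-1,1]$, let $D$ denote differentiation, and let $\mathcal P_k$ be the polynomials of degree less than $k$. For a density $f$, $F$ is its distribution function. We write $\hat h(s)=\int h(y)e^{-\mathrm isy}dy$. The positive constants $C$ and $c$ may change from line to line. They never depend on the sample size $n$, the degree $k$, or the parameter shift $\Delta$.

## 2 Econometric Framework

### 2.1 Structural Equations

We use the framework of Song (2024) with a scalar parameter $\theta_0\in\Theta=[\underline\theta,\bar\theta]$, where $\underline\theta<\bar\theta$. Let $Y^*(0)$ and $Y^*(1)$ be the choices under the prekink and postkink policies. They are linked by the reversion $Y^*(0)=R(Y^*(1),\theta_0)$. With a kink at $K$, the desired choice $Y^*$ equals $Y^*(0)$ if $Y^*(0)<K$, equals $Y^*(1)$ if $Y^*(1)>K$, and equals $K$ otherwise.

**Assumption 1.** $R$ is real-analytic on a neighborhood of $\mathbb R\times\Theta$. For each $\theta\in\Theta$, $R(\cdot,\theta)$ maps $\mathbb R$ onto $\mathbb R$, with $D_yR>0$ and $R(K,\theta)>K$. Moreover, $D_\theta R(y,\theta)>0$ for $y\ge K$.

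In the isoelastic model with tax rates $\tau_0<\tau_1$, the reversion is $R(y,\theta)=\big(\frac{1-\tau_0}{1-\tau_1}\big)^\theta y$. Assumption 1 holds for this model in levels and in logarithms.

### 2.2 Optimization Frictions

The researcher restricts the density $f$ of $Y^*(0)$ on a compact range that contains the unobserved region in its interior. We choose units so that this range is $I$.

**Assumption 2.** The observations $Y_1,\dots,Y_n$ are i.i.d. There is a known window $[K_0,K_1]\ni K$ such that $Y=Y^*$ if $Y^*\notin[K_0,K_1]$, and $Y\in[K_0,K_1]$ otherwise. Moreover, $K_0>-1$ and $R(K_1,\bar\theta)<1$.

The frictionless case $K_0=K_1=K$ is allowed. Recode every observation in the window as $K$, and call the resulting law $P_{\theta,f}$. Its distribution function satisfies
$$
G_{\theta,f}(y)=F(y)\quad(y<K_0),\qquad G_{\theta,f}(y)=F(R(y,\theta))\quad(y\ge K_1).\tag{1}
$$
Recoding loses no generality. Our procedures use only recoded data, and the recoding is itself a friction allowed by Assumption 2.

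### 2.3 Models of the Counterfactual Density

**Definition 1.** A set $\mathcal M$ of nonnegative functions in $L^1(I)$ is a *regular model* if:

1. $\mathcal M$ is convex and contains $0$;
2. if $f\in\mathcal M$, $\sigma>0$ and $|u|+\sigma\le1$, then $y\mapsto f(u+\sigma y)$ belongs to $\mathcal M$;
3. $\mathcal M$ is closed in $L^1(I)$.

Condition 1 says that a restriction satisfied by several populations is satisfied when they are pooled, with one another or with people outside the range. Condition 2 says that it continues to hold on any subrange, once that subrange is relabeled as $I$. We call this operation *zooming*. Condition 3 is natural for uniform inference, because a sample of given size cannot separate densities that are close enough in $L^1$.

The nonnegative members of each of the following classes form a regular model:

- polynomials of at most a given degree;
- the closed convex hull of $0$ and the functions $B\phi(a+by)$, $a\in\mathbb R$, $0<b\le B$, where $\phi$ is the normal density (this contains all normal mixtures with standard deviations at least $1/B$);
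- functions that are analytic and bounded by a given constant on the complex $\rho$-neighborhood of $I$;
- functions obeying a given Lipschitz or Hölder bound;
- decreasing functions, or convex functions.

Fix $c_0>0$. Let $\mathcal F$ be the set of probability densities on $\mathbb R$ whose restriction to $I$ belongs to $\mathcal M$ and is at least $c_0$.

**Assumption 3.** $\mathcal M$ is regular, and the density of $Y^*(0)$ belongs to $\mathcal F$. Some member of $\mathcal F$ has essential infimum on $I$ greater than $c_0$.

## 3 Identification

The relevant measure of regularity is the error of a least-squares polynomial fit to the distribution function. For $f\in L^1(I)$ with primitive $F$, an interval $J\subseteq I$ and $k\ge1$, let
$$
d_k(f;J)=\min_{p\in\mathcal P_k}\|F-p\|_{L^2(J)}.
$$

**Definition 2.** The function $f$ is *quasi-analytic* if every point of $(-1,1)$ is the center of an interval $J$ of positive length such that
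$$
\sum_{k\ge1}\frac{\log d_k(f;J)}{k^2}=-\infty.\tag{2}
$$
It is *analytic*, *entire*, or *a polynomial* if it agrees almost everywhere on $(-1,1)$ with a real-analytic function, an entire function, or a polynomial, respectively.

Condition (2) is Beurling's (1989) condition, applied to $F$. Analytic functions satisfy it because their errors $d_k$ decay geometrically. Infinite differentiability does not imply it.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) Suppose every member of $\mathcal M$ is quasi-analytic. If $P_{\theta,f}=P_{\tilde\theta,\tilde f}$ with $\theta,\tilde\theta\in\Theta$ and $f,\tilde f\in\mathcal F$, then $\theta=\tilde\theta$.*

*(ii) Suppose some member of $\mathcal M$ is not quasi-analytic. Let $\theta\in[\underline\theta,\bar\theta)$, $f^\circ\in\mathcal F$ and $\varepsilon>0$. Then there are $\Delta_0>0$ and $f\in\mathcal F$ with $\|f-f^\circ\|_{L^1(I)}\le\varepsilon$ such that, for every $\Delta\in[0,\Delta_0]$, some $\tilde f\in\mathcal F$ satisfies $P_{\theta+\Delta,\tilde f}=P_{\theta,f}$.*

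In part (ii), the true density need not be the irregular one. The density $f$ that we construct is infinitely differentiable on $I$. Identification fails because the model also admits an irregular density.

**Comparison to existing results.** Blomquist et al. (2021), Bertanha et al. (2023) and Huang (2026) establish nonidentification in particular classes. They alter the density on the unobserved interval and shift its upper part. The definitions of their classes make it clear that the altered density is admissible. Likewise, the converse half of Beurling's uniqueness theorem concerns the class of *all* functions with prescribed approximation errors.

A regular model offers no such freedom at the outset, since it may be generated by a single function. We use the same splicing device, and the main work is to show that the spliced density stays in the model.

Song (2024), following Bertanha et al. (2023), asks for an identity property: the density below the window should determine the density everywhere on the range. Theorem 1 replaces this high-level requirement with an exact condition that can be checked one density at a time.

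## 4 Bunching Confidence Region

### 4.1 Testing Procedure

Fix $\alpha\in(0,1/2)$, and let $G_n$ be the empirical distribution function of the recoded data. Define
$$
\mathcal T_n(\theta)=\inf_{f\in\mathcal F}\sqrt n\,\sup_y|G_n(y)-G_{\theta,f}(y)|,\qquad
C_n=\Big\{\theta\in\Theta:\mathcal T_n(\theta)\le\sqrt{\tfrac12\log(2/\alpha)}\Big\}.
$$
By (1), the infimum is a convex program. The Dvoretzky–Kiefer–Wolfowitz inequality states that $P(\sqrt n\sup|G_n-G|>t)\le2e^{-2t^2}$ for the true distribution function $G$ (Massart, 1990). Hence $C_n$ is *honest*: its coverage is at least $1-\alpha$ for every $n$ and every $(\theta,f)\in\Theta\times\mathcal F$.

### 4.2 Attainable Precision

Let $r_n$ denote either of the two minimax quantities
$$
\inf_{\hat\theta}\sup_{\Theta\times\mathcal F}E_{\theta,f}|\hat\theta-\theta|,\qquad
\inf_{\hat C\text{ honest}}\sup_{\Theta\times\mathcal F}E_{\theta,f}[\operatorname{diam}\hat C].
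$$

**Theorem 2.** *Let Assumptions 1–3 hold. Then:*

*(i) $r_n\to0$ if and only if every member of $\mathcal M$ is quasi-analytic;*

*(ii) $r_n=O(n^{-\gamma})$ for some $\gamma>0$ if and only if every member of $\mathcal M$ is analytic;*

*(iii) $r_n=O(n^{-\gamma})$ for every $\gamma<1/2$ if and only if every member of $\mathcal M$ is entire;*

*(iv) $r_n=O(n^{-1/2})$ if and only if every member of $\mathcal M$ is a polynomial.*

*Whenever one of these conditions holds, the diameter of $C_n$ satisfies the corresponding bound uniformly over samples.*

The conditions do not involve the reversion, the size of the kink, or the window. They also require no common radius of analyticity or common degree, because regularity supplies the uniformity.

None of the three conditions in Definition 1 can be dropped. The nonconvex family $\{ae^{by}:a\ge0,|b|\le1\}$ permits root-$n$ estimation. So do the multiples of one known irregular density, which are not closed under zooming. Polynomials of unrestricted degree are dense in the unrestricted model, so they admit no uniformly consistent estimator.

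## 5 Application to Shape Restrictions

For a set $A$ of positive integers, let $\mathcal M_A$ consist of the nonnegative $f\in L^1(I)$ with
$$
(-1)^jD^jf\ge0\ \text{ on }(-1,1)\quad\text{for all }j\in A,
$$
in the sense of distributions. This model is regular, and we take $c_0<1/2$.

The choice $A=\{1\}$ imposes a decreasing density, and $A=\{1,2\}$ adds convexity. When the running variable is log income, every mixture of Pareto laws with lower limits below the range satisfies all of these inequalities.

**Proposition 1.** *Let Assumptions 1–3 hold with $\mathcal M=\mathcal M_A$. The parameter is identified if and only if $A$ is infinite. If $A=\{j_1<j_2<\cdots\}$, a polynomial rate is attainable if and only if $\sup_i j_{i+1}/j_i<\infty$. The rate in Theorem 2(iii) is never attainable.*

With $A=\{1,2,4,8,\dots\}$, the set $C_n$ shrinks at a polynomial rate, and there is no smoothness constant to calibrate. With $A=\{1!,2!,3!,\dots\}$, it shrinks to a point, but no polynomial rate is possible. The link between signs of derivatives and analyticity is classical (Bernstein, 1926; Boas and Pólya, 1942). Theorems 1 and 2 turn it into necessary and sufficient conditions for inference.

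## 6 Conclusion

Among restrictions that survive pooling, narrowing of the range and limits, each of four levels of precision corresponds to exactly one class of functions. A researcher who claims a uniform polynomial rate has assumed analyticity, and one who claims the root-$n$ rate has assumed a polynomial density.

The results do not determine the exponent within the analytic class. They also do not cover nonconvex families, or restrictions that link several groups or several schedules. Precise estimates without analyticity must rely on information of this kind, or on another departure from regularity.

## References

Bernstein, S. (1926). *Leçons sur les propriétés extrémales et la meilleure approximation des fonctions analytiques d'une variable réelle*. Gauthier-Villars.

Bertanha, M., A. H. McCallum, and N. Seegert (2023). Better bunching, nicer notching. *Journal of Econometrics* 237.

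Beurling, A. (1989). Quasianalyticity. In *Collected Works*, Vol. I. Birkhäuser.

Blomquist, S., W. K. Newey, A. Kumar, and C.-Y. Liang (2021). On bunching and identification of the taxable income elasticity. *Journal of Political Economy* 129.

Boas, R. P., and G. Pólya (1942). Influence of the signs of the derivatives of a function on its analytic character. *Duke Mathematical Journal* 9.

Borichev, A., F. Nazarov, and M. Sodin (2004). Lower bounds for quasianalytic functions, II. The Bernstein quasianalytic functions. *Mathematica Scandinavica* 95.

Calderón, A. P. (1964). Intermediate spaces and interpolation, the complex method. *Studia Mathematica* 24.

Chetty, R., J. N. Friedman, T. Olsen, and L. Pistaferri (2011). Adjustment costs, firm responses, and micro vs. macro labor supply elasticities. *Quarterly Journal of Economics* 126.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

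Huang, K. (2026). Weak identification in bunching designs: Rare events and counterfactual uncertainty. arXiv:2610.40719.

Leshno, M., V. Y. Lin, A. Pinkus, and S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18.

Pollinger, S. (2023). Kinks know more: Policy evaluation beyond bunching with an application to solar subsidies. Sciences Po Economics Discussion Paper, hal-04182085.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Saez, E. (2010). Do taxpayers bunch at kink points? *American Economic Journal: Economic Policy* 2.

Song, M. (2024). Identification and inference in general bunching designs. arXiv:2411.03625.

Timan, A. F. (1994). *Theory of Approximation of Functions of a Real Variable*. Dover.

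Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics* 60.

# Appendix

## A Technical Lemmas and Proofs

We first state the lemmas, then prove them, and finally prove the main results.

### A.1 Lemmas and Remarks

Assumptions 1–3 hold throughout, and $\mathcal M_1=\{f\in\mathcal M:\int_If\le1\}$. Since $\mathcal M$ is closed, convex and contains $0$, it contains every Bochner integral of its members against a positive measure of mass at most one.

We use three classical facts (Timan, 1994; Ransford, 1995).

- *Bernstein's theorem.* $f$ is analytic near $u$ if and only if $d_k(f;J)$ decays geometrically for some $J$ centered at $u$. If $f$ is entire, then $d_k(f;J)^{1/k}\to0$. Functions that are analytic and uniformly bounded on a complex neighborhood of $I$ have polynomial approximations in $C^1(I)$ with uniformly geometric error.
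- *The Bernstein–Walsh inequality.* A polynomial of degree at most $k$ that is bounded by $1$ on $I$ is bounded by $e^{2k|z|}$ for $|z|\le1/2$, and by $(1+2|z|)^k$ for all complex $z$.
- *The two-constants theorem.* There is an absolute constant $a_0\in(0,1)$ with the following property. If a polynomial is bounded by $B$ on the unit disc and by $b\le B$ on $[-1,0]$, then it is bounded by $b^{a_0}B^{1-a_0}$ on $[0,1/2]$.

The first two lemmas give sufficiency.

**Lemma A.1.** *Let $J_m=[-2^{-m},2^{-m}]$ and $e_{k,m}=\sup_{f\in\mathcal M_1}d_k(f;J_m)$. There is $f^\dagger\in\mathcal M_1$ such that, for every $m\ge1$, $d_k(f^\dagger;J_m)\ge2^{-m}k^{-4}e_{k,m}$ for all large $k$.*

Fix $\bar y\in(R(K_1,\bar\theta),1)$. For $f,\tilde f\in\mathcal M_1$ with primitives $F,\tilde F:I\to[0,1]$, put $H(y)=\int_{K_0}^y(F-\tilde F)$. Let $\Omega(\epsilon)$ be the supremum of $\max_{[K_0,\bar y]}|H|$ over all such pairs with $|H|\le\epsilon$ on $[-1,K_0]$.

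**Lemma A.2.** *As $\epsilon\downarrow0$, the following hold.*

*(i) If all members of $\mathcal M$ are quasi-analytic, $\Omega(\epsilon)\to0$.*

*(ii) If all are analytic, $\Omega(\epsilon)=O(\epsilon^\gamma)$ for some $\gamma>0$.*

*(iii) If all are entire, $\Omega(\epsilon)=O(\epsilon^\gamma)$ for every $\gamma<1$.*

*(iv) If all are polynomials, $\Omega(\epsilon)=O(\epsilon)$.*

The remaining lemmas give necessity. A *weight* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\int_1^\infty\omega(s)s^{-2}ds<\infty$. Every weight is $o(s)$. If $h$ is the inverse Fourier transform of an integrable function $\hat h$, let
$$
\|h\|_\omega=\frac1{2\pi}\int|\hat h(s)|e^{\omega(|s|)}ds.
$$
This norm dominates $\sup|h|$. The next lemma is standard in substance (Hörmander, 1990, Sections 1.3 and 8.4).

**Lemma A.3.** *For every weight $\omega$ there is a nondecreasing sequence $L_k\ge k$, with $L_0=1$, that has the following properties. Write $h\in\mathcal D(B)$ if $|D^kh|\le B^{k+1}L_k^k$ for all $k\ge0$.*

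*(i) For each $\delta>0$, some $\mathcal D(B)$ contains a probability density $b_\delta$ supported in $[-\delta,\delta]$.*

*(ii) Let $h,\tilde h\in\mathcal D(B)$. Let $S$ be analytic and bounded on a complex neighborhood of $[-2,2]$, and real on the real axis. Then $h\tilde h$, $S$ and $h\circ S$ belong to $\mathcal D(B')$ on $[-2,2]$. Here $B'$ depends only on $B$, the neighborhood and the bound.*

*(iii) If $h\in\mathcal D(B)$ is supported in $[-2,2]$, then $\|h\|_\omega+\|Dh\|_\omega\le C(B)$.*

Now fix $f_*\in\mathcal M_1$, and write $J_*=[-1/8,1/8]$ and $d_k=d_k(f_*;J_*)\le1$. Let $V$ be the space of signed averages of zoomed copies of $f_*$,
$$
g(y)=\int_0^{1/8}\!\!\int_{-3/4}^{3/4}f_*(u+\sigma y)\,m(u,\sigma)\,du\,d\sigma,\qquad y\in I,\tag{3}
$$
where $m$ is complex-valued and $\sup\sigma^{1/2}|m|<\infty$. Let $\|g\|_V$ be the infimum of $\sup\sigma^{1/2}|m|$ over all such representations. Then $V$ is a Banach space of continuous functions and $\sup_I|g|\le\|g\|_V$. If $g$ is real, $m$ can be taken real.

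The next lemma is the key step. It says that $V$ nearly reproduces all frequencies up to $k/8$, at cost $1/d_k$.

**Lemma A.4.** *Suppose $d_k>0$. There is a function $M_k$ such that*
$$
|M_k(s)|\le C/d_k\ \text{ for all }s,\qquad|M_k(s)-1|\le Ce^{-k/2}/d_k\ \text{ for }|s|\le k/8,
$$
*with the following property. If $h$ is supported in $[-2,2]$ and $\hat h$ is integrable, then*
$$
W_kh(y):=\frac1{2\pi}\int M_k(s)\hat h(s)e^{\mathrm isy}ds,\qquad y\in I,
$$
*belongs to $V$, and $\|W_kh\|_V\le\|h\|_{L^2}/d_k$. If $h$ is real, so is $W_kh$.*

**Lemma A.5.** *(i) If $\sum_kk^{-2}\log d_k>-\infty$, there is a weight $\omega$ such that $\|h\|_\omega<\infty$ implies $h|_I\in V$ and $\|h|_I\|_V\le C\|h\|_\omega$.*

*(ii) Suppose $f_*$ is a power series about $0$ with radius of convergence $\varrho\in(2,\infty)$. Then, for infinitely many $k$, every polynomial of degree at most $k$ that is bounded by $1$ on $I$ lies within $Ce^{-k}$, uniformly on $I$, of some $g$ with $\|g\|_V\le C^k$.*

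*(iii) If $f_*$ is not a polynomial on $J_*$, then $V$ is dense in $C(I)$.*

The last lemma turns elements of $V$ into alternative parameter values. Fix $\theta\in[\underline\theta,\bar\theta)$, and let
$$
S_\Delta=R(\cdot,\theta)\circ R(\cdot,\theta+\Delta)^{-1}.
$$
A *switch* is a Lipschitz function $\varphi$ that equals $0$ on $[-1,K_0]$ and $1$ on $[R(K_1,\theta),1]$. Switches exist because $R(K_1,\theta)>K\ge K_0$.

**Lemma A.6.** *Let $\omega$ be a weight, $f^\circ\in\mathcal F$ and $\varepsilon>0$. There are $c_*>0$ and $f\in\mathcal F$, smooth on $I$ and with $\|f-f^\circ\|_{L^1(I)}\le\varepsilon$, such that the following hold for $0<\Delta\le c_*$. Write*
$$
h_{\Delta,\varphi}=D[\varphi\cdot(F\circ S_\Delta-F)]\quad\text{on }I.
$$

*(i) Let $\varphi$ be any switch. Let $g\in V$ be real, with $\|g\|_V\le c_*$ and $|g-h_{\Delta,\varphi}|\le\eta\le c_*$ a.e. on $I$. Then some $\tilde f\in\mathcal F$ satisfies*
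$$
\chi^2(P_{\theta+\Delta,\tilde f}\,\|\,P_{\theta,f})\le C\eta^2.
$$

*(ii) For one fixed switch, $h_\Delta:=h_{\Delta,\varphi}$ extends to a real function supported in $[-2,2]$ with $\|h_\Delta\|_\omega\le C\Delta$. Moreover, $h_\Delta/\Delta$ converges uniformly as $\Delta\downarrow0$.*

*(iii) If all members of $\mathcal M$ are analytic and $f_*$ is as in Lemma A.5(ii), then $f|_I$ extends analytically to a neighborhood of $I$.*

### A.2 Proofs of lemmas

#### Proof of Lemma A.1

Choose $f_{k,m}\in\mathcal M_1$ with $d_k(f_{k,m};J_m)\ge e_{k,m}/2$. Let $t_{k,m}$ be independent and uniform on $[0,1]$, and put
$$
f^\dagger=\sum_{k,m\ge1}2^{-m-1}k^{-2}t_{k,m}f_{k,m}\in\mathcal M_1.
$$
The map $d_k(\cdot;J_m)$ is a seminorm. Hence, given the other variables, any two values of $t_{k,m}$ that violate the claimed inequality differ by at most $8k^{-2}$. A violation therefore has probability at most $8k^{-2}$. By the Borel–Cantelli lemma, almost every realization works for all $m$. ∎

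#### Proof of Lemma A.2

*Parts (i) and (ii).* Apply the hypothesis to $f^\dagger$ at the point $0$. By Lemma A.1, there is $m$ such that $e_k:=e_{k,m}\le1$ satisfies $\sum k^{-2}\log e_k=-\infty$ in case (i), and $e_k\le Ce^{-ck}$ in case (ii).

Let $\sigma=\min(1+K_0,1-\bar y)$ and $\delta=2^{-m}\sigma$. For $x\in[K_0,\bar y]$, the function $\sigma f(x+\sigma\,\cdot)$ lies in $\mathcal M_1$ and has primitive $F(x+\sigma\,\cdot)$. So $F$ and $\tilde F$ are within $e_k$ of $\mathcal P_k$ in $L^2[x-\delta,x+\delta]$. Integrating gives a polynomial $p$ of degree at most $k$ with $|H-p|\le2e_k$ on that interval. Since $|H|\le2$, we have $|p|\le4$ there.

Suppose that $|H|\le e^{-\ell}$ on $[-1,x]$. Put
$$
k(\ell)=\min\{k:e_k\le e^{-\ell}\},\qquad a=a_0/4,\qquad r=a\delta\min\{\ell/k(\ell),1\},
$$
and take $k=k(\ell)$. Then $|p|\le3e^{-\ell}$ on $[x-r,x]$. By Bernstein–Walsh, $|p(z)|\le4e^{2kr/\delta}\le4e^{2a\ell}$ for $|z-x|\le r$. The two-constants theorem gives $|p|\le4e^{-2a\ell}$ on $[x,x+r/2]$. Hence, for $\ell$ above an absolute constant,
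$$
|H|\le e^{-\ell}\text{ on }[-1,x]\quad\Longrightarrow\quad|H|\le e^{-a\ell}\text{ on }[-1,x+r/2].\tag{4}
$$

In case (ii), $r$ is bounded away from zero. A fixed number $N$ of steps (4) leads from $K_0$ to $\bar y$, so $\Omega(\epsilon)\le\epsilon^{a^N}$ for small $\epsilon$.

In case (i), let $\ell_i=a^{-i}$. We have $\log(1/e_k)\le1+\sum_{i\ge0}\ell_{i+1}1\{k\ge k(\ell_i)\}$, and therefore
$$
\infty=\sum_k\frac{\log(1/e_k)}{k^2}\le2+\frac2a\sum_{i\ge0}\frac{\ell_i}{k(\ell_i)}.
$$
Thus the step lengths at the levels $\ell_i$ have infinite sum. Given any large $i$, choose $N$ so that the steps at levels $\ell_N,\dots,\ell_{i+1}$ lead from $K_0$ to $\bar y$. Then $\Omega(e^{-\ell_N})\le e^{-\ell_i}$.

*Parts (iii) and (iv).* Lemma A.1 gives $e_{k,1}^{1/k}\to0$, and in case (iv) $e_{k,1}=0$ for large $k$. Expand $F$ in the orthonormal Legendre polynomials of $J_1$. The coefficient of degree $j\ge1$ is at most $e_{j,1}$ in modulus, and the polynomial is bounded by $C^j$ on $I$. The series defines an entire function, so it equals $F$ on all of $I$.

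Hence $H$ is within $\tilde e_k$ of a polynomial of degree at most $k$ on $I$. Here $\tilde e_k^{1/k}\to0$, and $\tilde e_k$ vanishes eventually in case (iv). Bernstein–Walsh on $[-1,K_0]$ gives $\Omega(\epsilon)\le C^k(\epsilon+\tilde e_k)$. For (iii), take $k=\lceil t\log(1/\epsilon)\rceil$ with $t>0$ arbitrarily small. For (iv), take $k$ fixed. ∎

#### Proof of Lemma A.3

Let $\omega_1(s)=\omega(s)+3\log(1+s)$. Choose $t_j\ge j$ with $\int_{t_j}^\infty\omega_1(js)s^{-2}ds\le2^{-j}$, and set
$$
\omega_2(s)=\sum_{j\ge1}\omega_1(js)1\{s\ge t_j\},\qquad L_k=\inf\{s:\omega_2(s)\ge k\}\quad(k\ge1).
$$
Then $\sum_{k\ge1}1/L_k\le\int_1^\infty\omega_2(s)s^{-2}ds\le1$. By monotonicity, $L_k\ge k$.

(i) Let $b_\delta$ be the density of $\sum_{k\ge0}\delta U_k/(2L_k)$, where the $U_k$ are independent and uniform on $[-1,1]$. Differentiating each of the convolution factors $1,\dots,k$ once gives $|D^kb_\delta|\le(2/\delta)^{k+1}L_k^k$.

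(ii) Leibniz's rule handles products, and Cauchy's estimate handles $S$. Next, $D^k(h\circ S)(y)$ is the $k$th derivative at $z=y$ of
$$
\sum_{j\le k}D^jh(S(y))\,(S(z)-S(y))^j/j!.
$$
On the circle $|z-y|=ck/L_k\le c$, this sum is at most $Be^{CBk}$ in modulus. Cauchy's estimate gives the claim.

(iii) For every $k$ we have $|\hat h(s)|\le4B(BL_k/|s|)^k$. Fix an integer $j\ge eB$ and take $k=\lfloor\omega_2(|s|/j)\rfloor$. For $|s|\ge jt_j$, we have $L_k\le|s|/j$, and so $|\hat h(s)|\le4Be^{-k}\le4eBe^{-\omega_1(|s|)}$. Together with $|\hat h|\le4B$, this proves (iii). ∎

#### Proof of Lemma A.4

**Step 1: a test function.** Let $F_*(y)=\int_{-1}^yf_*$ on $I$, and $F_*=0$ elsewhere. Then $\|F_*\|_{L^2}\le\sqrt2$ and $|\hat F_*(\zeta)|\le2\min(1,1/|\zeta|)$.

Let $\psi_0$ be the least-squares residual of $F_*$ from $\mathcal P_k$ on $J_*$, divided by $d_k$ and extended by zero. Then $\|\psi_0\|_{L^2}=1$, $\psi_0\perp\mathcal P_k$ and $\int F_*\psi_0=d_k$. Orthogonality has two consequences. First, Taylor's formula gives
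$$
|\hat\psi_0(\zeta)|\le(|\zeta|/8)^k/k!\le e^{-k}\qquad(|\zeta|\le k).\tag{5}
$$
Second, $(1-(v/u)^k)/(u-v)$ belongs to $\mathcal P_k$ as a function of $v$. So the Hilbert transform of $\psi_0$ satisfies
$$
|\mathcal H\psi_0(u)|=\frac1\pi\Big|\int\frac{(v/u)^k\psi_0(v)}{u-v}dv\Big|\le\frac{C4^{-k}}{|u|}\qquad(|u|>1/2).\tag{6}
$$

Let $z=\int_0^\infty\hat F_*\overline{\hat\psi_0}\,d\zeta$. Plancherel's identity gives $\operatorname{Re}z=\pi d_k$. Define $\lambda$ by $\mathrm i\bar\lambda z=1$, so that $|\lambda|\le1/d_k$. Set
$$
\psi_1=(\operatorname{Re}\lambda)\psi_0-(\operatorname{Im}\lambda)\mathcal H\psi_0,\qquad\psi=\psi_11_{[-1/2,1/2]}.
$$
Both functions are real, and $\hat\psi_1=\lambda\hat\psi_0$ on $(0,\infty)$. Together with (6), this gives
$$
\mathrm i\int_0^\infty\hat F_*\overline{\hat\psi_1}\,d\zeta=1,\qquad\|\psi\|_{L^2}\le\frac1{d_k},\qquad\|\psi-\psi_1\|_{L^2}\le\frac{C4^{-k}}{d_k}.\tag{7}
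$$

**Step 2: membership in $V$.** Let $\kappa(t)=\int F_*(u+t)\psi(u)du$, and consider
$$
g(y)=\int h(t)\,\frac{\kappa((y-t)/8)-\kappa(0)}{y-t}\,dt,\qquad y\in I.
$$
For $0<|x|\le3$,
$$
\frac{\kappa(x/8)-\kappa(0)}x=\int_0^{1/8}\!\!\int f_*(u+\sigma x)\psi(u)\,du\,d\sigma.
$$
By Fubini's theorem and a shift of $u$, the function $g$ has the form (3) with
$$
m(u,\sigma)=\int h(t)\psi(u+\sigma t)\,dt.
$$
This $m$ vanishes for $|u|>3/4$. Cauchy–Schwarz gives $|m|\le\sigma^{-1/2}\|h\|_{L^2}/d_k$. The same bound with $|h|$ and $|\psi|$ justifies the use of Fubini's theorem.

**Step 3: the multiplier.** We have $\hat\kappa=\hat F_*\overline{\hat\psi}$, so $\int|\hat\kappa(\zeta)|\log(2+|\zeta|)d\zeta<\infty$. Also,
$$
\frac{e^{\mathrm i\zeta x/8}-1}x=\mathrm i\int_0^{\zeta/8}e^{\mathrm isx}ds,
$$
and the modulus of this function has integral $O(\log(2+|\zeta|))$ over $|x|\le3$. Fourier inversion and Fubini's theorem therefore give
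$$
g(y)=\frac1{2\pi}\int\hat\kappa(\zeta)\,\mathrm i\int_0^{\zeta/8}\hat h(s)e^{\mathrm isy}\,ds\,d\zeta=W_kh(y),
$$
where
$$
M_k(s)=\mathrm i\int_{8s}^\infty\hat\kappa(\zeta)\,d\zeta\quad(s\ge0),\qquad M_k(-s)=\overline{M_k(s)}\quad(s>0).
$$
Cauchy–Schwarz gives $|M_k|\le C/d_k$. For $0\le s\le k/8$, (7) yields
$$
M_k(s)-1=\mathrm i\int_{8s}^\infty\hat F_*\,\overline{(\hat\psi-\hat\psi_1)}\,d\zeta-\mathrm i\int_0^{8s}\hat F_*\overline{\hat\psi_1}\,d\zeta.
$$
By (5) and (7), this is at most $C(4^{-k}+ke^{-k})/d_k$ in modulus. ∎

#### Proof of Lemma A.5

(i) Put $\omega(s)=\log(1/d_{\max(1,\lceil16s\rceil)})$. By hypothesis this is a weight. Apply Lemma A.3 to the weight $2\omega(2\,\cdot)$, and let $\rho=1_{[-3/2,3/2]}*b_{1/2}$. Then $0\le\rho\le1$, $\rho=1$ on $I$, $\rho$ is supported in $[-2,2]$, and $\int|\hat\rho(v)|e^{2\omega(2|v|)}dv<\infty$.

For $s\in\mathbb R$, let $k=\max(k_0,\lceil16|s|\rceil)$, where $k_0$ is chosen below. On $I$ we have
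$$
e^{\mathrm isy}=g_s(y)+q_s(y),\qquad g_s=W_k(\rho e^{\mathrm is\,\cdot}),\qquad\hat q_s(t)=(1-M_k(t))\hat\rho(t-s).
$$
Lemma A.4 gives $\|g_s\|_V\le2/d_k\le(2/d_{k_0})e^{\omega(|s|)}$.

To bound $\|q_s\|_\omega$, split the integral at $|t|=k/8$. For $|t|\le k/8$, we have $e^{\omega(|t|)}\le1/d_{2k}$. For $|t|>k/8$, we have $|t-s|\ge|t|/2$ and $1/d_k\le e^{\omega(|t|)}$. Hence
$$
\|q_s\|_\omega\le\frac{Ce^{-k/2}}{d_kd_{2k}}+C\int_{|v|>k/16}|\hat\rho(v)|e^{2\omega(2|v|)}dv.
$$
Since $\log(1/d_k)=o(k)$, we can fix $k_0$ so that $\|q_s\|_\omega\le1/2$ for all $s$.

Integrate the decomposition against $\hat h(s)ds/2\pi$. This gives $h=g+q$ on $I$, with $\|g\|_V\le C\|h\|_\omega$ and $\|q\|_\omega\le\|h\|_\omega/2$. Apply the same decomposition to $q$, and continue. The resulting series converges geometrically in $V$, and its sum is $h|_I$.

(ii) Write $f_*(y)=\sum_ia_iy^i$. Then $|a_i|\le C2^{-i}$, and $|a_k|\ge(2\varrho)^{-k}$ for infinitely many $k$. Fix such a $k$, and let $N>k$ and $\delta\le1/8$.

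For $j\le k$, let $w_j\in\mathcal P_N$ satisfy $\int_0^\delta w_j(t)t^idt=1\{i=j\}$ for all $i<N$. The coefficients of the Legendre polynomials of $[0,1]$ grow at most geometrically. Hence $|w_j|\le\delta^{-j-1}C_0^N$ on $[0,\delta]$, with an absolute constant $C_0$. In (3), take
$$
m(u,\sigma)=\frac{w_{k-j}(u)\,w_j(\sigma)}{a_k\binom kj}\,1\{(u,\sigma)\in[0,\delta]^2\}.
$$
The terms of $f_*$ of degree less than $N$ contribute exactly $y^j$. The remaining terms contribute at most $C(2\varrho/\delta)^k(C_0^2\delta)^N$.

Fix $\delta$ with $C_0^2\delta\le1/e$. The absolute coefficients of a polynomial of degree at most $k$, bounded by $1$ on $I$, sum to at most $C^k$. Taking $N$ to be a sufficiently large fixed multiple of $k$ makes the total error at most $Ce^{-k}$. The norm in $V$ is then at most $C^k$.

(iii) We follow Leshno et al. (1993). Let a finite measure $\nu$ on $I$ annihilate $V$. For smooth $v$ supported in $J_*$, the function $\Phi(t)=\int f_*(u+t)v(u)du$ is smooth near $0$, and $\int\Phi(\sigma y)d\nu(y)=0$ for $0\le\sigma\le1/8$. Differentiating $j$ times at $\sigma=0$ gives
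$$
\Big(\int f_*D^jv\Big)\int y^jd\nu(y)=0.
$$
Since $f_*$ is not a polynomial on $J_*$, the first factor is nonzero for some $v$. Thus every moment of $\nu$ vanishes, and $\nu=0$. The Hahn–Banach theorem completes the proof. ∎

#### Proof of Lemma A.6

**The density $f$.** After mixing $f^\circ$ with a little of the density in Assumption 3, we may assume that its essential infimum on $I$ exceeds $c_0$. Extend $f^\circ|_I$ and $f_*$ by zero. With the densities of Lemma A.3, let $\beta=1_{[-13/16,13/16]}*b_{1/16}$. This function equals $1$ on $[-3/4,3/4]$ and is supported in $[-7/8,7/8]$. For small $\delta>0$, define on $\mathbb R$
$$
\begin{aligned}
f^\flat(y)&=(1-\delta)\int f^\circ(u+(1-\delta)y)\,b_{\delta/2}(u)\,du,\\
\bar f(y)&=\frac18\int_0^{1/8}\!\!\int f_*(u+\sigma y)\,\beta(u)\,\sigma^{-1/2}\,du\,d\sigma,\\
w&=(1-\delta)f^\flat+\delta\bar f.
\end{aligned}
$$
Then $f^\flat|_I\in\mathcal M_1$ and $0\le\bar f\le1/4$, so $\int_Iw\le1-\delta/2$. Fix $\delta$ so small that $(1-\delta)f^\flat\ge c_0$ on $I$ and $w$ is as close to $f^\circ$ in $L^1(I)$ as required.

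Let $f=w$ on $I$, and spread the remaining mass uniformly over a fixed interval $I_-$ to the left of $I$. Moving derivatives onto $b_{\delta/2}$ and $\beta$ shows that $w\in\mathcal D(B)$ for some $B$. Part (iii) is immediate from the two integral formulas.

Let $g\in V$ be real with $\|g\|_V\le\delta/9$. Then $\bar f+g/\delta$ is an average of zoomed copies of $f_*$, with mixing density between $0$ and $\sigma^{-1/2}/4$. The total mixing mass is less than one, so $\bar f+g/\delta\in\mathcal M$. Therefore
$$
(w+g)|_I\in\mathcal M\quad\text{and}\quad w+g\ge c_0\text{ on }I.\tag{8}
$$
In particular, $f\in\mathcal F$.

**Part (i).** Take $c_*\le\min(\delta/9,\,c_0/2,\,\bar\theta-\theta)$ so small that $S_\Delta(K_0)>-1$ for $\Delta\le c_*$. Assumptions 1 and 2 give $S_\Delta(1)<1$. Thus $S_\Delta$ maps $[K_0,1]$ into $I$. Define
$$
F^\Delta=\begin{cases}F&\text{on }(-\infty,-1],\\F+\varphi\cdot(F\circ S_\Delta-F)&\text{on }I,\\F\circ S_\Delta&\text{on }[1,\infty).\end{cases}
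$$
By (8), its derivative on $I$ is $w+h_{\Delta,\varphi}\ge c_0-\eta\ge c_0/2$. So $F^\Delta$ is a distribution function with a density $f^\Delta$. It equals $F$ below $K_0$ and $F\circ S_\Delta$ above $R(K_1,\theta)$. By (1),
$$
P_{\theta+\Delta,f^\Delta}=P_{\theta,f}.
$$

Now let $\tilde f=f^\Delta+(g-h_{\Delta,\varphi})1_I-t\,1_{I_-}$, where $t$ makes the total mass one. We have $|t|\le2\eta/|I_-|$, whereas $f^\Delta\ge\delta/(2|I_-|)$ on $I_-$. Also, $\tilde f=w+g$ on $I$. Hence $\tilde f\in\mathcal F$ by (8), and $\chi^2(\tilde f\,\|\,f^\Delta)\le C\eta^2$.

Under $\theta+\Delta$, the recoded observation is a fixed function of $Y^*(0)$. Applying a function cannot increase the divergence, which proves (i).

**Part (ii).** Convolving an indicator with one of the densities of Lemma A.3(i) gives a switch $\varphi$ that lies in some $\mathcal D(B)$ and is supported in $[K_0,2]$. On $I$, the product $\varphi\cdot(F\circ S_\Delta-F)$ equals
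$$
\varphi(y)\,(S_\Delta(y)-y)\int_0^1w\big(y+t(S_\Delta(y)-y)\big)\,dt,\tag{9}
$$
and this formula extends it to $\mathbb R$.

The function $S_\Delta(y)$ is jointly analytic in $(y,\Delta)$, and $S_0(y)=y$. After decreasing $c_*$, the functions $(S_\Delta(y)-y)/\Delta$ are therefore analytic and uniformly bounded on a fixed complex neighborhood of $[-2,2]$. They converge uniformly there as $\Delta\downarrow0$.

By Lemma A.3(ii), the function (9) divided by $\Delta$ lies in $\mathcal D(B')$, with $B'$ independent of $\Delta$. Lemma A.3(iii) gives $\|h_\Delta\|_\omega\le C\Delta$. Differentiating (9) gives the convergence of $h_\Delta/\Delta$. ∎

### A.3 Proofs of the main results

#### Proof of Theorem 1

(i) Let $\varpi(\epsilon)$ be the supremum of $|\theta-\tilde\theta|$ over pairs in $\Theta\times\mathcal F$ with $\sup|G_{\theta,f}-G_{\tilde\theta,\tilde f}|\le\epsilon$. We show that
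$$
\varpi(\epsilon)\le C\big(\epsilon+\Omega(2\epsilon)\big).\tag{10}
$$
Take such a pair with $\tilde\theta\ge\theta$. By (1), $|H|\le2\epsilon$ on $[-1,K_0]$. Choose $K_2>K_1$ with $R(K_2,\bar\theta)\le\bar y$. For $y\in[K_1,K_2]$, Assumption 1, the bound $\tilde f\ge c_0$ and (1) give
$$
c(\tilde\theta-\theta)\le\tilde F(R(y,\tilde\theta))-\tilde F(R(y,\theta))\le\epsilon+(F-\tilde F)(R(y,\theta)).
$$
Integrate over $[K_1,K_2]$ against $D_yR(y,\theta)\,dy$, whose total mass is bounded away from zero. The last term integrates to a difference of two values of $H$ on $[K_0,\bar y]$. This proves (10). Lemma A.2(i) then gives $\varpi(0)=0$.

(ii) Some member of $\mathcal M$ violates (2) on every interval centered at some point. Zoom at that point and multiply by a small constant. This gives $f_*\in\mathcal M_1$ with $\sum k^{-2}\log d_k>-\infty$.

Take $\omega$ from Lemma A.5(i), and then $f$ from Lemma A.6. These lemmas give $h_\Delta|_I\in V$ with norm at most $C\Delta$. For all small $\Delta$, Lemma A.6(i) applies with $g=h_\Delta|_I$ and $\eta=0$. ∎

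#### Proof of Theorem 2

**Sufficiency.** By the triangle inequality, $\operatorname{diam}C_n\le\varpi(Cn^{-1/2})$. Let $\hat\theta$ minimize $\mathcal T_n$ to within $1$. Then
$$
|\hat\theta-\theta_0|\le\varpi\big((2Z_n+2)n^{-1/2}\big),\qquad Z_n=\sqrt n\sup|G_n-G_{\theta_0,f}|.
$$
The function $\varpi$ is bounded, and $P(Z_n>t)\le2e^{-2t^2}$. All four upper bounds follow from (10) and Lemma A.2.

**Necessity.** We use Le Cam's two-point method. Suppose Lemma A.6(i) applies with some $(\Delta,\eta)$. If $n\eta^2$ is at most a small constant, the two $n$-sample laws are within $(1-2\alpha)/2$ in total variation. Every estimator then has risk at least $\Delta/4$ under one of them. Every honest set contains both parameter values with probability at least $(1-2\alpha)/2$. Thus $r_n\ge c\Delta$.

With $\eta=0$, as in Theorem 1(ii), this proves necessity in (i). Taking $n$ of order $\eta^{-2}$ gives the following criterion:
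$$
\text{if there are such pairs with }\eta\downarrow0\text{ and }\Delta/\eta^{2\gamma}\to\infty,\text{ then }r_n\ne O(n^{-\gamma}).\tag{11}
$$
Below, we take real parts of elements of $V$ where needed.

*Part (ii).* Zooming at a point of non-analyticity and scaling gives $f_*\in\mathcal M_1$ with $\limsup d_k^{1/k}=1$. Choose increasing $k_j\ge4^j$ with $d_{k_j}\ge\exp(-4^{-j}k_j)$. The function
$$
\omega(s)=\sum_{j\ge1}2^{-j}k_j\,1\{s\ge k_j/8\}
$$
is a weight. Apply Lemma A.6 with this weight.

Let $k=k_j$, $\Delta=c\,d_k$ and $g=W_kh_\Delta$. For small $c$, Lemma A.4 gives $\|g\|_V\le c_*$ and
$$
\sup_I|g-h_\Delta|\le\frac{C\Delta}{d_k}\big(e^{-k/2}+e^{-\omega(k/8)}\big)\le C\exp(-2^{-j}k_j)=:\eta.
$$
Then $\eta\to0$, while $\Delta\ge c\exp(-4^{-j}k_j)$. Criterion (11) applies for every $\gamma>0$.

*Part (iii).* By part (ii), we may assume that all members of $\mathcal M$ are analytic and that one is not entire. Its Taylor series at $0$ has a finite radius of convergence. Zooming at $0$ and scaling gives $f_*$ as in Lemma A.5(ii).

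Apply Lemma A.6 with $\omega=0$. By its part (iii), $(F\circ S_\Delta-F)/\Delta$ agrees on $[K_0,1]$ with a function that is analytic and bounded near $I$, uniformly for small $\Delta$. That function is within $Ce^{-cl}$ of a polynomial of degree $l$ in $C^1(I)$.

Let $x$ be the midpoint of $[K_0,R(K_1,\theta)]$. Let $p_l$ be the distribution function on $I$ with density proportional to $(1-(y-x)^2/4)^l$. Let $\varphi_l$ be the same distribution conditioned on $[K_0,R(K_1,\theta)]$. Then $\varphi_l$ is a switch, and $p_l$ is a polynomial of degree $2l+1$ with $|Dp_l|\le Cl$. The two functions, and their derivatives, differ by at most $Ce^{-cl}$.

With $l=\lfloor k/3\rfloor$, it follows that $h_{\Delta,\varphi_l}/\Delta$ is within $Ce^{-ck}$ of a polynomial of degree at most $k$ that is bounded by $Ck$ on $I$. By Lemma A.5(ii), for some $C_1>1$ and infinitely many $k$, there is $g$ with
$$
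\|g\|_V\le C_1^k\Delta,\qquad|g-h_{\Delta,\varphi_l}|\le Ce^{-ck}\Delta.
$$
Take $\Delta=c_*C_1^{-k}$. Lemma A.6(i) then applies with $\eta=C\Delta^{1+c'}$ for some $c'>0$. Criterion (11) applies for $\gamma\in\big(\frac1{2+2c'},\frac12\big)$.

*Part (iv).* A function that is a polynomial near each point of $(-1,1)$ is a polynomial. So zooming and scaling give $f_*$ as in Lemma A.5(iii). Apply Lemma A.6 with $\omega=0$, and let $h_0=\lim h_\Delta/\Delta$.

Given $\epsilon>0$, choose $g_0\in V$ with $\sup_I|g_0-h_0|\le\epsilon$. For all small $\Delta$, Lemma A.6(i) applies with $g=\Delta g_0$ and $\eta=2\epsilon\Delta$. Since $\epsilon$ is arbitrary, criterion (11) applies with $\gamma=1/2$. ∎

#### Proof of Proposition 1

**Positive statements.** Let $f\in\mathcal M_A$ have integral at most one, and let $j\in A$. Convolve $1_{[-3/4,3/4]}$ with $j$ uniform densities on $[-1/(8j),1/(8j)]$ and with a narrow mollifier. This gives a test function $v\ge0$ on $(-1,1)$, with $v=1$ on $[-1/2,1/2]$ and $|D^jv|\le(8j)^j$. So the nonnegative measure $(-1)^jD^jf$ gives mass at most $(8j)^j$ to $[-1/2,1/2]$. With $\delta=1/(8e^2)$, Taylor's formula yields
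$$
d_{j+1}(f;[-\delta,\delta])\le\delta^j(8j)^j/j!\le e^{-j}.
$$
The terms $j<k\le2j$ of the series (2) therefore sum to at most $-1/4$. If $A$ is infinite, the series diverges. If the ratios $j_{i+1}/j_i$ are bounded, $d_k$ decays geometrically. Zooming transfers both conclusions to every point of $(-1,1)$, and Theorems 1 and 2 apply.

**Negative statements.** The function $f_0(y)=1/(2+y)$ satisfies $(-1)^jD^jf_0\ge j!\,3^{-j-1}$ on $I$ for all $j\ge0$. It belongs to $\mathcal M_A$ and is not entire. This proves the last claim of the proposition.

Suppose $A$ is finite, and let $j$ exceed all its elements. For small $t>0$, both $f_0/2$ and $f_0/2+t(y-K_0)_+^{j}$ belong to $\mathcal M_A$ and have integral at most one. They agree on $[-1,K_0]$ and differ to its right, so $\Omega(0)>0$. By Lemma A.2(i), some member of $\mathcal M_A$ is not quasi-analytic, and Theorem 1(ii) applies.

Finally, suppose the ratios are unbounded. Choose consecutive elements $a_i<b_i$ of $A$ with $b_i/a_i\to\infty$ and $b_i\ge\max(i^2,ea_i)$. Put
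$$
\xi_i=\frac{b_i}{3e},\qquad t_i=\frac{2^{-i}}3\Big(\frac{a_i}{b_i}\Big)^{a_i},\qquad f(y)=f_0(y)+\sum_{i\ge1}t_i\cos(\xi_iy).
$$
Every $j\in A\cup\{0\}$ satisfies $j\le a_i$ or $j\ge b_i$. In either case,
$$
j!\,(3\xi_i)^{-j}\ge(j/b_i)^j\ge(a_i/b_i)^{a_i}.
$$
Hence $\sum_it_i\xi_i^j\le j!\,3^{-j-1}$, so $f$ is smooth and belongs to $\mathcal M_A$.

If $f$ were analytic at $0$, absolute convergence of the Taylor series of $f-f_0$ would give $\sum_it_i\cosh(\xi_ix)<\infty$ for some $x>0$. This is impossible, because $\log(1/t_i)=o(\xi_i)$. By Theorem 2(ii), no polynomial rate is attainable. ∎
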